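\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ABB}{\mathsf{AB\bar B}}
\newcommand{\ABBs}{\mathsf{AB\bar B}{\sim}}
\newcommand{\AABB}{\mathsf{A\bar AB\bar B}}
\newcommand{\AABBs}{\mathsf{A\bar AB\bar B}{\sim}}
\newcommand{\dA}{\langle\mathsf A\rangle}
\newcommand{\dAb}{\langle\bar{\mathsf A}\rangle}
\newcommand{\dB}{\langle\mathsf B\rangle}
\newcommand{\dBb}{\langle\bar{\mathsf B}\rangle}
\newcommand{\dR}{\langle\mathsf R\rangle}
\newcommand{\dG}{\langle\mathsf G\rangle}
\newcommand{\N}{\mathbb N}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\Ss}{\Sigma_{\square}}
\newcommand{\op}[1]{\mathtt{#1}}
\newcommand{\f}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Controllers for Interval-based Synthesis}
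\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanari and Sala defined a synthesis game for interval temporal logic and proved that, over the natural numbers, its winner cannot be decided even for the fragment $\ABB$. In this paper, we ask whether a winning strategy can nevertheless be run by a program, and how fast. We work over the natural numbers, with the system announcing on each interval which temporal subformulas of the specification hold there. We prove that every realizable specification in $\ABB$ has a controller whose response time is a primitive recursive function of the current time. For $\ABBs$, which adds an equivalence relation on points, a multiply recursive function suffices. Both classes are optimal: for every function in the class, some realizable specification has no controller that fast. In contrast, every unrealizable specification in these two logics is refuted by an environment with finitely many states and finitely many pointers to past time points, and their synthesis problem is $\Pi^0_1$-complete. With the modality \emph{met by}, the problem becomes $\Sigma^1_1$-complete, and some realizable specification has no hyperarithmetical winning strategy.
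\end{abstract}

\section{Introduction}

Church's synthesis problem \cite{Church} asks for a device that meets a specification against every environment. The theorem of B\"uchi and Landweber \cite{BL} solves it for monadic second-order logic in two senses: the winner of the associated game can be decided, and the winner has a finite-state strategy. Montanari and Sala \cite{MS14,MS22} carried the problem over to Halpern and Shoham's logic of time intervals \cite{HS}. Over finite linear orders, they proved it decidable for $\ABBs$, the logic of the relations \emph{meets}, \emph{begun by}, and \emph{begins} with an equivalence relation on points. Over $\N$, they proved it undecidable already for $\ABB$, whose satisfiability problem is EXPSPACE-complete \cite{MPSS}.

In this paper, we study what remains of the second half of the B\"uchi--Landweber theorem. A strategy in \cite{MS14} is an arbitrary function of the history, and undecidability tells us nothing about the strategies of a single specification. If a specification is realizable over $\N$, is it realized by a program? If so, how long does the program need to respond at time $y$?

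We answer both questions for the game in which the system must correctly announce the temporal requests occurring in the specification. Every realizable $\ABB$ specification has a controller with primitive recursive response time, and no single primitive recursive bound works for all of them. The same holds for $\ABBs$ with multiply recursive functions. In particular, one fixed $\ABBs$ specification is realized by a program, but by no primitive recursive one. The environment is much better off: when it wins, it needs only a finite control and finitely many pointers. Finally, controllers may fail to exist if the modality for \emph{met by} is added, or if the announcements are dropped.

Our main contribution is the lower bound on response time. It does not follow from the non-primitive recursive hardness of finite synthesis proved in \cite{MS14}. That bound is in the size of the formula, whereas our formula is fixed and the controller may contain any finite amount of information about it. Nor is it enough to force the system through a long computation. A long play gives the controller more time, and the counters that $\ABB$ can encode are faulty, so that the system may stall, or alter a choice after it has seen the consequences. We construct a specification in which every such repair of a wrong choice leads to a fresh choice, which a fast controller again gets wrong.

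The closest results outside interval logic concern faulty machines. Demri and Lazi\'c \cite[Theorem~2.9]{DL}, building on \cite{Mayr,OW}, show that B\"uchi nonemptiness is $\Pi^0_1$-complete for counter machines with incrementing errors, while it is $\Sigma^1_1$-complete for exact ones. Our hardness results for the decision problem adapt those arguments. Games on well-quasi-ordered configurations are studied in \cite{ABO,BBS}, and we use the finite convergence of fixpoints exploited there. We know of no earlier bounds on the response time of winning strategies for interval specifications.

Section~\ref{sec:logic} recalls the logics, and Section~\ref{sec:game} defines the game and its controllers. Section~\ref{sec:lower} summarizes the results (Table~\ref{tab}) and proves the lower bounds. Section~\ref{sec:upper} proves the upper bounds for $\ABB$ and $\ABBs$. The conclusion lists some open questions.

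\section{The interval logics under consideration}\label{sec:logic}

Formulas of $\AABB$ are built from proposition letters by $\neg$, $\vee$, and the modalities $\dA$, $\dAb$, $\dB$, $\dBb$. The other connectives and $[\mathsf R]\psi=\neg\dR\neg\psi$ are abbreviations. An \emph{interval structure} assigns a set of letters to each interval $[x,y]$, with $x\le y$ in $\N$. The formula $\dR\psi$ holds on $[x,y]$ if $\psi$ holds on some \emph{$R$-successor} of $[x,y]$. The $R$-successors are
\[
\begin{array}{llll}
A: & [y,z]\text{ with } y\le z, &\qquad \bar A: & [z,x]\text{ with } z\le x,\\
B: & [x,z]\text{ with } x\le z<y, &\qquad \bar B: & [x,z]\text{ with } y<z.
\end{array}
\]
The fragment $\ABB$ omits $\dAb$. The logics $\ABBs$ and $\AABBs$ have a special letter $\sim$, which must hold on $[x,y]$ exactly when $x$ and $y$ are related by some fixed equivalence relation on $\N$.

The formula $\pi=[\mathsf B]\f{false}$ defines the intervals $[x,x]$, and $\f{unit}=\neg\pi\wedge[\mathsf B]\pi$ defines the intervals $[x,x+1]$. On $[0,0]$, the formula $[\mathsf G]\psi=[\mathsf A][\mathsf A]\psi$ says that $\psi$ holds everywhere, and $\dG$ is its dual. \emph{Row $y$} consists of the intervals ending at $y$, and \emph{column $x$} of those beginning at $x$.

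A \emph{request} of $\varphi$ is a subformula of the form $\dR\psi$. An \emph{atom} is a set of subformulas of $\varphi$ that respects $\neg$ and $\vee$. Thus an atom is determined by an arbitrary choice of letters and requests.

\section{The synthesis problem and its controllers}\label{sec:game}

An \emph{instance} is a pair $(\varphi,\Ss)$, where $\Ss$ is a set of letters other than $\sim$. It defines a game between the environment, called Spoiler (he), and the system, called Duplicator (she).

\begin{definition}\label{def:game}
A play consists of rounds $y=0,1,2,\dots$. In round $y$, Spoiler picks the intervals of row $y$ one at a time, in any order. On each of them he chooses the true letters of $\Ss$, and Duplicator at once chooses the other true letters and \emph{announces} a set of requests of $\varphi$. We write $\tau(x,y)$ for the atom so determined on $[x,y]$. Duplicator wins if the letters form an interval structure in which $\varphi$ holds on $[0,0]$ and, on every interval, exactly the announced requests hold.
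\end{definition}

An instance is \emph{positive}, or realizable, if Duplicator has a winning strategy. The \emph{$\N$-synthesis problem} asks whether a given instance is positive.

This is the game of \cite{MS14}, with two conventions fixed. First, Spoiler controls only letters, as he does in all the examples and reductions there. Second, only the requests occurring in $\varphi$ are announced. The definition in \cite{MS14} uses an extended closure, which contains $\dBb p$ for every letter $p$. Read literally, it would make every instance with $\Ss\neq\emptyset$ negative, since Spoiler can refute any prediction about his own letters.

\begin{definition}
A \emph{controller} is a Turing machine that computes the replies of a winning strategy for Duplicator from the history of the play. It \emph{runs in time $f$} if, for all but finitely many $y$, each of its replies in round $y$ takes at most $f(y)$ steps.
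\end{definition}

\begin{definition}
A \emph{pointer strategy} for Spoiler has finitely many states and finitely many registers, each empty or holding a point. In round $y$, it first picks the intervals $[x,y]$ such that $x=y$ or $x$ is in a register. It then picks the other intervals from left to right, putting no letter on them. Its moves in the first part depend only on its state and on Duplicator's replies in that part. So do its next state and its choice of which of these points to keep in which register.
\end{definition}

We measure time by the fast-growing functions. For $v\in\N^k\setminus\{0\}$, let $v[n]$ be obtained by decreasing the last nonzero coordinate of $v$ by one and setting all later coordinates to $n$. Define
\[
F_0(n)=n+1,\qquad F_v(n)=F_{v[n]}^{\,n+1}(n)\quad(v\ne0),
\]
where the exponent denotes iteration. Then $F_v$ is the usual $F_\alpha$ for $\alpha=\omega^{k-1}v_1+\dots+v_k$. Every primitive recursive function is eventually bounded by some $F_d$ with $d\in\N$, and every multiply recursive function by some $F_v$. The multiply recursive function $F_{(1,0)}=F_\omega$ eventually bounds every primitive recursive function \cite[Section~2.2]{Schmitz}.

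\section{The overall picture: lower bounds for controllers}\label{sec:lower}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
Logic & $\N$-synthesis & Controllers for positive instances\\
\hline\hline
$\ABB$ & $\Pi^0_1$-complete & primitive recursive time; no single such bound suffices\\
$\ABBs$ & $\Pi^0_1$-complete & multiply recursive time; no single such bound suffices\\
$\AABB$, $\AABBs$ & $\Sigma^1_1$-complete & may not exist, even with a hyperarithmetical oracle\\
\hline
\end{tabular}
\caption{The results of this paper, for the game of Definition~\ref{def:game}. Undecidability in each row is due to \cite{MS14}.}\label{tab}
\end{table}

In this section, we prove the negative results of Table~\ref{tab}. They all rest on one encoding of counter machines.

A \emph{machine} $\M$ is a finite directed graph with an initial node and a set of accepting edges. Each edge carries an instruction $\op{inc}(c)$, $\op{dec}(c)$, $\op{zero}(c)$, or $\op{skip}$, where $c$ is a counter. A \emph{run} is an infinite path from the initial node, together with counter values that start at $0$. The instruction $\op{inc}(c)$ adds one to $c$, and $\op{zero}(c)$ can be taken only if $c=0$. The instruction $\op{dec}(c)$ either subtracts one from a positive $c$ or leaves $c$, positive or not, unchanged. We call the second outcome a \emph{slip}. A run is \emph{exact} if it has no slips, and \emph{accepting} if it takes accepting edges infinitely often.

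\paragraph{Encoding runs.}
Row $y$ describes step $y$ of a run, and each unit in a counter is represented by the column at which it was created. Spoiler controls one letter $p$. Duplicator controls the letters $\f{del}$ and $s$ and a letter for each edge. We write $\f{inc}_c$, $\f{dec}_c$, $\f{zero}_c$, $\f{init}$, and $\f{acc}$ for the disjunctions of the edges that carry the named instruction, leave the initial node, or are accepting, respectively. Let $\f{dec}=\bigvee_c\f{dec}_c$ and
\[
\f{live}_c=\dB(\pi\wedge\f{inc}_c)\wedge\neg\dB\f{del}.
\]
Let $\psi_\M$ say that exactly one edge letter holds and that, for all edges $e$ and counters $c$,
\begin{align}
&\big(e\leftrightarrow\dA(\pi\wedge e)\big)\wedge\big(s\leftrightarrow\dA(\pi\wedge s)\big),\label{i1}\\
&\f{unit}\wedge\dB e\to\textstyle\bigvee\{e':e'\text{ starts where $e$ ends}\},\label{i2}\\
&\f{zero}_c\to\neg\f{live}_c,\label{i3}\\
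&\f{del}\to\textstyle\bigvee_{c'}(\f{dec}_{c'}\wedge\f{live}_{c'}),\label{i4}\\
&\dB\f{del}\wedge\neg\dB\dB\f{del}\to\big(s\leftrightarrow\dB(\f{del}\wedge p)\big).\label{i5}
\end{align}
We put $\varphi_\M=\f{init}\wedge[\mathsf G](\psi_\M\wedge\dA\f{acc})$.

Formula (\ref{i5}) is the injectivity test of \cite{MS14}, arranged so that Duplicator need not predict any move of Spoiler. It is exploited by the following strategy of Spoiler, the \emph{inspector}. In round $y$, he picks $[y,y]$ first and then the other intervals from left to right. He plays $p$ until Duplicator has played $\f{del}$ in that round, and $\neg p$ afterwards.

\begin{lemma}\label{lem:code}
(a) If $\M$ has an accepting run, then $(\varphi_\M,\{p\})$ is positive.

(b) If a play against the inspector yields a model of $\varphi_\M$, then its rows spell an accepting run of $\M$. The slips of this run are the $\f{dec}$-rows that contain no $\f{del}$.
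\end{lemma}

\begin{proof}
(a) Duplicator labels row $y$ with the edge taken at step $y$. If this step really decreases $c$, she puts $\f{del}$ on the leftmost $\f{live}_c$ interval of the row. One exists because, by induction, the number of these intervals is the value of $c$ before step $y$. She puts $s$ on row $y$ exactly when row $y-1$ contains $\f{del}\wedge p$. Then $\psi_\M\wedge\dA\f{acc}$ holds everywhere.

She can also announce correctly. Her letters on row $y$ are fixed before round $y$ begins, and they determine the requests in (\ref{i1}). The requests $\dB\psi$ contain no other kind of modality, so they depend on earlier rows only. The request $\dA\f{acc}$ is true everywhere, and the two requests hidden in $[\mathsf G]$ are false everywhere.

(b) By (\ref{i1}) and (\ref{i2}), the rows spell a path, which has infinitely many accepting edges. By (\ref{i4}), a column contains $\f{del}$ at most once, so the premise of (\ref{i5}) holds on $[x,y+1]$ exactly when $\f{del}$ holds on $[x,y]$. If row $y$ contained $\f{del}$ twice, it would contain both $\f{del}\wedge p$ and $\f{del}\wedge\neg p$. Row $y+1$ would then contain both $s$ and $\neg s$, against (\ref{i1}). Now take the number of $\f{live}_c$ intervals in row $y$ as the value of $c$ before step $y$. By (\ref{i3}) and (\ref{i4}), these values obey the instructions.
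\end{proof}

\paragraph{Ruling out slips.}
With $\dAb$, we can add the conjunct $\pi\wedge\f{dec}\to\dAb\f{del}$ to $\psi_\M$. The new request holds on $[x,y]$ exactly when row $x$ contains $\f{del}$, which Duplicator knows before round $x$. So Lemma~\ref{lem:code} holds for the new formula with exact runs in place of runs.

Given a computable tree $T\subseteq\N^*$, consider a machine that repeatedly guesses a number, checks that the sequence guessed so far lies in $T$, and takes an accepting edge. It has an exact accepting run if and only if $T$ has an infinite branch, and every such run computes a branch. By theorems of Kleene, the existence of a branch is $\Sigma^1_1$-hard, and some computable tree has branches but no hyperarithmetical one \cite[Chapter~16]{Rogers}. A winning strategy computes its own play against the inspector, and hence a branch.

For a matching upper bound, induction on subformulas shows that all announcements of a play are correct if and only if, for all intervals $I$ and requests $\dR\psi$,
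\begin{equation}\label{eq:hin}
\dR\psi\in\tau(I)\iff\psi\in\tau(J)\text{ for some $R$-successor $J$ of $I$}.
\end{equation}
So winning is a $\Pi^0_2$ property of plays. Each position has finitely many moves, and by K\"onig's lemma, being a winning strategy is an arithmetical property. We have proved the following.

\begin{theorem}\label{thm:abar}
The $\N$-synthesis problem is $\Sigma^1_1$-complete for $\AABB$ and for $\AABBs$. Some positive $\AABB$ instance has no hyperarithmetical winning strategy.
\end{theorem}

Slips can be ruled out in $\ABB$ too, if Duplicator announces nothing and only has to make $\varphi$ true. Give Spoiler a second letter $q$. The formula $\chi=\dA(\f{unit}\wedge\dA(\pi\wedge q))$ holds on row $y$ exactly when $q$ holds on $[y+1,y+1]$. Consider
\[
\varphi_\M\wedge\big(\dG(\f{dec}\wedge\chi)\to\dG(\f{del}\wedge\chi)\big).
\]
Duplicator satisfies it by following an exact accepting run. Conversely, suppose that a strategy slips in round $y$ against the inspector, who does not play $q$. Then Spoiler defeats it by playing in the same way, except that he puts $q$ on $[y+1,y+1]$. So a winning strategy computes an exact accepting run.

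\begin{proposition}\label{prop:silent}
In the game without announcements, $\N$-synthesis for $\ABB$ is $\Sigma^1_1$-hard, and some positive instance has no hyperarithmetical winning strategy.
\end{proposition}

\paragraph{Programming with slips.}
We return to Definition~\ref{def:game}, and describe machines by programs. An execution of a procedure is \emph{complete} if it reaches the exit. The loop $\op{drain}\ c\ \{P\}$ repeatedly chooses between taking $\op{zero}(c)$ and leaving, and executing $\op{dec}(c);P$. If $P$ does not use $c$, then a complete execution runs $P$ at least $c$ times, exactly $c$ times if there is no slip, and ends with $c=0$. We define
\begin{align*}
c\Rightarrow c'\ &:\quad \op{drain}\ c\ \{\op{inc}(c')\},\\
\op{Add}(c,c')\ &:\quad \op{drain}\ c\ \{\op{inc}(o);\op{inc}(c')\};\ o\Rightarrow c,\\
\op{Read}(c)\ &:\quad \op{drain}\ t\ \{\op{inc}(u);\op{inc}(u)\};\ \op{drain}\ u\ \{\op{inc}(t);\op{inc}(t);\op{inc}(c)\}.
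\end{align*}
A complete execution of $\op{Add}(c,c')$ adds at least $c$ to $c'$ and does not lower $c$. One of $\op{Read}(c)$ adds at least $t$ to $c$. In all our procedures, auxiliary counters such as $o$ and $u$ are drained before the exit, so they are zero at every entry.

The counter $t$ is a clock. We \emph{clock} a program, which uses $t$ and $u$ only within $\op{Read}$, by inserting $\op{inc}(t)$ after each edge outside the copies of $\op{Read}$. All programs below are clocked.

\begin{lemma}\label{lem:clock}
For every clocked program there is a constant $C$ such that $t\ge y/C-C$ whenever a run enters $\op{Read}$ at step $y$.
\end{lemma}

\begin{proof}
A simple cycle of the graph is either one of the two loops of a copy of $\op{Read}$, or it contains an inserted $\op{inc}(t)$ and no decrement of $t$ or $u$. In both cases it has more increments than decrements of these two counters. Let $C$ exceed the number of nodes. A path of length $y$ decomposes into at least $y/C-1$ simple cycles and a path of length less than $C$. Hence $t+u\ge y/C-C$, and $u=0$ on entry.
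\end{proof}

\paragraph{A test that survives slips.}
As in \cite{Mayr,OW,DL}, we repeat a simulation with a shrinking budget, so that one repetition must be exact. We also need to control what slips can do to its input.

Let $\R$ be a deterministic Minsky machine with counters $w_1,w_2,\dots$ and input in $w_1,w_2$. We assume that its infinite computations contain infinitely many increments. If $\R$ halts on $(i,j)$, let $\f{cost}(i,j)$ be $i+j$ plus the number of increments it makes. Otherwise, let $\f{cost}(i,j)=\infty$. The procedure $\op{Descend}$ works on counters $i,j,m$, with auxiliary counters $i',j',z,w_1,w_2,\dots$.
\begin{enumerate}
\item[D1.] $\op{drain}\ i\ \{\op{inc}(i');\op{take}(w_1)\}$; $\op{drain}\ j\ \{\op{inc}(j');\op{take}(w_2)\}$.
\item[D2.] Run $\R$, with $\op{inc}(w)$ replaced by $\op{take}(w)$ and $\op{dec}(w)$ by $\op{dec}(w);\op{inc}(z)$. If $\R$ halts, go to a node without outgoing edges.
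\item[D3.] $i'\Rightarrow i$; $j'\Rightarrow j$; $z\Rightarrow m$; and $w\Rightarrow m$ for each counter $w$ of $\R$.
\item[D4.] Either take $\op{zero}(m)$ and exit, or take $\op{dec}(m)$ and go to D1.
\end{enumerate}
Here $\op{take}(w)$ either takes $\op{zero}(m)$ and jumps to D3, or executes $\op{dec}(m);\op{inc}(w)$.

\begin{lemma}\label{lem:descend}
(a) If $\f{cost}(i,j)=\infty$, then $\op{Descend}$ has a complete execution without slips, which leaves $i$ and $j$ unchanged.

(b) If $\f{cost}(i,j)\le m$ on entry, then every complete execution strictly increases $i+j$.
\end{lemma}

\begin{proof}
Call an execution of D1--D3 a \emph{pass}. A pass preserves the three sums $i+i'$, $j+j'$, and $m+z+w_1+w_2+\cdots$, except that each slip raises one of them by one. At its start and end, these sums equal $i$, $j$, and $m$. Without slips, the first $m$ calls of $\op{take}$ succeed and the next one jumps to D3. So a pass without slips reaches D3 if and only if $\f{cost}(i,j)>m$. This gives (a).

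For (b), suppose that a complete execution does not increase $i+j$. Then it has no slip on $i,j,i',j'$, and all passes start with the same pair $(i,j)$. Let $\gamma=\f{cost}(i,j)$, and consider the last pass that starts with $m\ge\gamma$. It ends with $m\le\gamma$, because either the exit follows, or the next pass starts with $m<\gamma$. So it starts with $m=\gamma$ and contains no slip. Such a pass does not reach D3, a contradiction.
\end{proof}

Remove from $\op{Descend}$ the loops on $i,j,i',j'$, so that these counters stay at zero. Let $\M_\R$ be the program that forever repeats $\op{Read}(m)$, this reduced procedure, and an accepting edge. If $\R$ does not halt on $(0,0)$, then $\M_\R$ has an accepting run by Lemma~\ref{lem:descend}(a). If it halts, there is none: by Lemma~\ref{lem:clock}, such a run would eventually enter the procedure with $m\ge\f{cost}(0,0)$, and by Lemma~\ref{lem:descend}(b) it could not leave.

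Next, let $E_0,E_1$ be disjoint, computably inseparable, computably enumerable sets \cite{Rogers}. Given $n$, let $\R_a$ halt exactly when $n\in E_a$. The machine whose first edge chooses between $\M_{\R_0}$ and $\M_{\R_1}$ always has an accepting run. The first reply of any controller against the inspector names an $a$ with $n\notin E_a$, and no computable function of $n$ does that. With Lemma~\ref{lem:code}, we obtain the following.

\begin{theorem}\label{thm:pi}
The $\N$-synthesis problem for $\ABB$ is $\Pi^0_1$-hard. No algorithm produces a controller from every positive $\ABB$ instance.
\end{theorem}

\paragraph{Amplifiers.}
An \emph{amplifier for $F$} is a procedure on $m$ and its own auxiliary counters, with two properties.
\begin{itemize}
\item Duplicator can complete it, whatever Spoiler does.
\item Every complete execution against the inspector that starts with $m\ge n$ ends with $m\ge F(n)$.
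\end{itemize}
Nested loops give amplifiers for the functions $F_d$, in the usual way (cf.\ \cite{Schnoebelen}). Let $\op{Amp}_0$ be $\op{inc}(m)$, and let $\op{Amp}_{d+1}$ be
\[
\op{Add}(m,\ell_{d+1});\ \op{inc}(\ell_{d+1});\ \op{drain}\ \ell_{d+1}\ \{\op{Amp}_d\}.
\]
The execution without slips is complete. A complete execution from $m\ge n$ runs $\op{Amp}_d$ at least $n+1$ times, so by induction it ends with $m\ge F_{d+1}(n)$.

To reach the functions $F_v$, we use $\sim$ to give machines \emph{frames}. Some counters are declared local. Each frame has its own copy of them, initially zero, and instructions refer to the copy in the current frame. There are three new instructions.
\begin{itemize}
\item $\op{new}$ moves to a fresh frame, which is \emph{pending} until a later $\op{pop}$ enters it. After any step, Spoiler may \emph{call} pending frames.
\item $\op{pop}$ moves to an old or fresh frame of Duplicator's choice. If that frame is pending, it must have been called.
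\item $\op{quit}$ can be taken only if no pending frame has been called.
\end{itemize}

In the encoding, $x\sim y$ means that the same frame is current after steps $x$ and $y$. Spoiler calls the frame created at step $x$ by putting a second letter $q$ in column $x$. For local $c$, we add the conjunct $\sim$ to $\f{live}_c$. We put $\f{pending}=\dB(\pi\wedge\f{new})\wedge\neg\dB(\f{pop}\wedge{\sim})$ and add to $\psi_\M$ the conjuncts
\[
\begin{array}{ll}
\f{unit}\wedge\neg\f{new}\wedge\neg\f{pop}\to{\sim}, &\qquad \f{new}\wedge\neg\pi\to\neg{\sim},\\[2pt]
\f{pop}\wedge{\sim}\wedge\f{pending}\to\dB q, &\qquad \f{quit}\to\neg(\f{pending}\wedge\dB q).
\end{array}
\]
The first line says that only $\op{new}$ and $\op{pop}$ change the frame, and that $\op{new}$ opens a fresh one. The second line states the conditions on $\op{pop}$ and $\op{quit}$. For local $c$, the $\f{live}_c$ intervals of a row now count the units of the current frame. All new requests depend on earlier rows only. Hence the proof of Lemma~\ref{lem:code} still applies, with $\Ss=\{p,q\}$. In part (a), the hypothesis becomes that Duplicator can produce an accepting run against all calls, choosing each step from the calls made before it. Part (b) holds however the inspector plays $q$.

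For $v\in\N^k$, the procedure $\op{Hydra}_v$ uses local counters $a_1,\dots,a_k$ and ordinary counters $r_1,\dots,r_k,\ell$. It is a version of the hydra game \cite{KP} in which Spoiler selects the heads.
\begin{enumerate}
\item[H0.] Execute $\op{new}$, and raise $(a_1,\dots,a_k)$ to $v$.
\item[H1.] Either take $\op{quit}$ and exit, or take $\op{pop}$.
\item[H2.] Execute $a_\kappa\Rightarrow r_\kappa$ for every $\kappa$.
\item[H3.] Either take $\op{zero}(r_\kappa)$ for every $\kappa$ and then $\op{inc}(m)$, or choose an index $\kappa$ and do the following. Take $\op{zero}(r_\mu)$ for every $\mu>\kappa$, then $\op{dec}(r_\kappa)$, then $\op{Add}(m,r_\mu)$ for every $\mu>\kappa$, and then
\[
\op{Add}(m,\ell);\ \op{inc}(\ell);\ \op{drain}\ \ell\ \{\op{new};\op{Add}(r_1,a_1);\dots;\op{Add}(r_k,a_k)\}.
\]
\item[H4.] Drain every $r_\kappa$, and go to H1.
\end{enumerate}

We extend the inspector as follows. During an execution he keeps a stack of frames, which initially holds the frame created in H0. In each round whose edge leads to H1, he calls the top frame, if there is one. He learns that edge in time, since he picks the point interval first. If the following $\op{pop}$ enters the top frame, he removes it and pushes the frames created in that iteration. Otherwise, he leaves the stack unchanged. The inspector's moves are computable in polynomial time.

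\begin{lemma}\label{lem:hydra}
$\op{Hydra}_v$ is an amplifier for $F_v$.
\end{lemma}

\begin{proof}
To complete the procedure, Duplicator never slips, enters a called pending frame whenever there is one, and quits otherwise. In H3 she takes the first branch if $r=0$, and otherwise chooses the last nonzero coordinate. Each iteration replaces the vector of one pending frame by finitely many lexicographically smaller vectors. The process ends because the multiset ordering is well founded \cite{DM}.

Now fix a complete execution against the inspector. At each visit to H1, the top of the stack is pending and called, and no other pending frame has been called. So frames on the stack keep their contents until they are entered, and $\op{quit}$ is taken only when the stack is empty. From one visit to the next, $m$ does not decrease, and the height of the stack drops by at most one. It therefore suffices to prove the following claim.

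\emph{Suppose that, at a visit to H1, the top frame holds a vector $\ge v'$ componentwise and $m\ge n$. Then $m\ge F_{v'}(n)$ at the first later visit with a lower stack.}

We use induction on the number of iterations between the two visits. If the first iteration does not enter the top frame, the induction hypothesis applies at the next visit. Otherwise, $r\ge v'$ after H2. If the first branch of H3 is taken, then $v'=0$ and $m$ becomes at least $n+1$. If an index $\kappa$ is chosen, then $v'_\mu=0$ for all $\mu>\kappa$, and at least $n+1$ frames are pushed. There are two cases.
\begin{itemize}
\item If $v'_\kappa=0$, each pushed frame holds a vector $\ge v'$. We apply the induction hypothesis to the top one.
\item If $v'_\kappa>0$, each pushed frame holds a vector $\ge v'[n]$. Applying the induction hypothesis to the top $n+1$ frames in turn gives $m\ge F_{v'[n]}^{\,n+1}(n)=F_{v'}(n)$.\qedhere
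\end{itemize}
\end{proof}

\paragraph{Defeating all fast controllers.}
We now let Duplicator repeatedly split a number $\lambda$ as $i+j$. A good split lets her continue with $\lambda-1$, and she must reach $0$ infinitely often. Some split will always be good, but the splits made by programs are declared bad afterwards, in the manner of Post's construction of a simple set.

Fix a standard enumeration $P_0,P_1,\dots$ of the Turing machines that print sequences of pairs of numbers. A pair $(i,j)$ is \emph{predicted within $N$ steps} if, for some $e<i+j$, it is the first pair with sum $i+j$ that $P_e$ prints, and it is printed within $N$ steps. It is \emph{predicted} if this holds for some $N$. Of the $\lambda+1$ pairs with sum $\lambda$, at most $\lambda$ are predicted.

Prediction within $N$ steps is a primitive recursive relation. Let $\R$ test it for $N=0,1,2,\dots$ and halt at the first success. Then $\f{cost}(i,j)=\infty$ for every pair that is not predicted. Moreover, there is an increasing primitive recursive function $h$ such that
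\begin{equation}\label{eq:cost}
\f{cost}(i,j)\le h(N)\quad\text{whenever $i+j\le N$ and $(i,j)$ is predicted within $N$ steps.}
\end{equation}

Let $f$ be a primitive recursive or multiply recursive function, which we may take to be increasing, and let $g(y)=h(2^{y+f(y)})$. Choose $F=F_d$ in the first case, and $F=F_v$ in the second, so that $F(n)\ge g(n^2)$ for all large $n$. The machine $\M_f$ keeps a bit $\varepsilon$ in its control and repeats the following \emph{stage}.
\begin{enumerate}
\item[S1.] Execute $\op{drain}\ b\ \{\op{inc}(i)\text{ or }\op{inc}(j)\}$, where the exit is available only after a number of iterations of parity $\varepsilon$. Then flip $\varepsilon$.
\item[S2.] Execute $\op{Read}(m)$, the amplifier for $F$, and $\op{Descend}$.
\item[S3.] Execute $i\Rightarrow b$ and $j\Rightarrow b$.
\item[S4.] Either take $\op{dec}(b)$, or take an accepting edge $\op{zero}(b)$ and execute $\op{Read}(b)$.
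\end{enumerate}
No other edge is accepting. The \emph{pair} of a stage is the value of $(i,j)$ after S1, and its \emph{level} is $i+j$. The level is the number of iterations in S1. So, whatever slips occur, it is at least the value of $b$ before the stage, and consecutive levels have different parities.

\begin{lemma}\label{lem:positive}
The instance defined by $\M_f$ is positive.
\end{lemma}

\begin{proof}
In S1, Duplicator makes $b$ iterations if $b$ has parity $\varepsilon$, and $b+1$ iterations, with one slip, otherwise. She distributes them so as to obtain a pair that is not predicted. She completes the amplifier, and by Lemma~\ref{lem:descend}(a) she completes the rest of the stage without slips. A stage of level $\lambda>0$ then ends with $b=\lambda-1$, which has the parity required next. So the level descends to $0$, an accepting edge is taken, and the process starts again. We conclude by Lemma~\ref{lem:code}(a).
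\end{proof}

\begin{lemma}\label{lem:slow}
No controller for this instance runs in time $f$.
\end{lemma}

\begin{proof}
Suppose that one does. Its play against the inspector spells an accepting run of $\M_f$, so infinitely many stages are completed. Let $P_e$ simulate this play and print the pair of each stage. If S1 ends in round $y$, the pair is printed within a number of steps polynomial in $y+f(y)$. For large $y$, this is at most $2^{y+f(y)}$.

Call a stage a \emph{record} if its level exceeds $e$ and all earlier levels. The procedure $\op{Read}(b)$ is executed infinitely often, so the levels are unbounded by Lemma~\ref{lem:clock}. Hence there are infinitely many records.

Consider a record with pair $(i,j)$ and level $\lambda$, whose step S1 ends in a sufficiently late round $y$. Its pair is the first with sum $\lambda$ that $P_e$ prints, and $e<\lambda\le y+1$. By (\ref{eq:cost}), $\f{cost}(i,j)\le g(y)$. Let $n=\lceil\sqrt y\,\rceil$. By Lemma~\ref{lem:clock}, $m\ge n$ after $\op{Read}(m)$. So $\op{Descend}$ is entered with
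\[
m\ \ge\ F(n)\ \ge\ g(n^2)\ \ge\ g(y)\ \ge\ \f{cost}(i,j).
\]
By Lemma~\ref{lem:descend}(b), $b\ge\lambda+1$ after S3. Hence this stage takes no accepting edge, and it ends with $b\ge\lambda$. The next level is at least $\lambda$ and differs from $\lambda$ in parity. So the next stage is again a record.

By induction, all later stages are records and none of them takes an accepting edge. This contradicts the fact that the run is accepting.
\end{proof}

When $f$ is primitive recursive, $\M_f$ uses no frames, and its formula does not contain $\sim$.

\begin{theorem}\label{thm:lower}
For every primitive recursive $f$, some positive $\ABB$ instance has no controller running in time $f$. For every multiply recursive $f$, some positive $\ABBs$ instance has no controller running in time $f$.
\end{theorem}

A primitive recursive strategy can be computed in primitive recursive time, and thus in time $F_\omega$.

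\begin{corollary}
Some positive $\ABBs$ instance has no primitive recursive winning strategy.
\end{corollary}

\section{Computability of controllers for $\ABBs$ over $\N$}\label{sec:upper}

It remains to show that controllers exist and meet the bounds of Theorem~\ref{thm:lower}. Fix an instance $(\varphi,\Ss)$ of $\ABBs$. For $\ABB$, all references to $\sim$ and to equivalence classes should be ignored.

A row $y$ is \emph{legal} if two conditions hold. First, its atoms contain the same requests $\dA\psi$. Second, ${\sim}\in\tau(y,y)$, and the points $x<y$ with ${\sim}\in\tau(x,y)$ form either an equivalence class of $\{0,\dots,y-1\}$ or the empty set.

A sequence of atoms $G_0G_1\cdots$ is \emph{sound} if, for all requests of $\varphi$ and all $n$,
\begin{itemize}
\item $\dA\psi\in G_0$ if and only if $\psi\in G_{n'}$ for some $n'$;
\item $\dB\psi\in G_n$ if and only if $\psi\in G_{n'}$ for some $n'<n$;
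\item $\dBb\psi\in G_n$ if and only if $\psi\in G_{n'}$ for some $n'>n$.
\end{itemize}
By (\ref{eq:hin}), Duplicator wins a play exactly when $\varphi\in\tau(0,0)$, all rows are legal, and all columns are sound.

The last clause amounts to two requirements: $\dBb\psi\in G_n$ exactly when $G_{n+1}$ contains $\psi$ or $\dBb\psi$, and infinitely many $G_n$ contain $\psi$ or omit $\dBb\psi$. So each clause is checked by a deterministic B\"uchi automaton. Taking a product, we compute a complete deterministic B\"uchi automaton $\mathcal D$, with state set $Q$, that accepts the sound sequences.

A \emph{configuration} is a finite set of columns with an equivalence relation, in which each column carries a state of $\mathcal D$ and may be \emph{marked}. Marks play the role of the breakpoint set of \cite{MH}. We identify isomorphic configurations and write $|c|$ for the number of columns of $c$.

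A \emph{round from $c$} adds a new unmarked column in the initial state. The players then choose an atom for every column, as in Definition~\ref{def:game}. If the resulting row is legal, the \emph{outcome} is the following configuration. The new column joins the class indicated by $\sim$, or starts a new class. Every column advances in $\mathcal D$, and it loses its mark if it enters an accepting state.

Write $c\le c'$ if $c$ is obtained from $c'$ by deleting columns. This is the ordering used in \cite{MS14}. A configuration is a finite multiset of nonzero vectors in $\N^{2|Q|}$, one for each class. We have $c\le c'$ exactly when some injection sends each vector of $c$ to a componentwise larger or equal vector of $c'$. For $\ABB$, a configuration is a single vector. By the lemmas of Dickson and Higman, $\le$ is a well-quasi-ordering.

A sequence $c_0,c_1,\dots$ is \emph{bad} if $c_i\not\le c_j$ for all $i<j$. Let $L(n)$ be the greatest length of a bad sequence with $|c_i|\le n+i$ for all $i$. By K\"onig's lemma, $L(n)$ is finite and can be computed from $Q$ and $n$. We use the following known bounds.

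\begin{proposition}\label{prop:length}
Fix $Q$. If configurations are vectors in $\N^{2|Q|}$, then $L$ is bounded by a primitive recursive function \cite{McAloon,FFSS}. If they are finite multisets of such vectors, then $L$ is bounded by a multiply recursive function \cite{RV}.
\end{proposition}

Let $\f{Pre}(Y)$ be the set of configurations from which Duplicator can force a legal round with outcome in $Y$. Given a downward closed set $Z$ of configurations without marks, put $Y_0=Z$ and $Y_{n+1}=Y_n\cup\f{Pre}(Y_n)$. The \emph{rank} $\f{rk}_Z(c)$ is the least $n$ with $c\in Y_n$, or $\infty$ if there is none.

\begin{lemma}\label{lem:rank}
If $c\le c'$, then $\f{rk}_Z(c)\le\f{rk}_Z(c')$. If $\f{rk}_Z(c)$ is finite, then it is less than $L(|c|)$.
\end{lemma}

\begin{proof}
For the first claim, it suffices to show that $\f{Pre}(Y)$ is downward closed whenever $Y$ is. Let $c\le c'\in\f{Pre}(Y)$. From $c$, Duplicator follows her strategy for $c'$, imagining that Spoiler will pick the missing columns last. The imagined round is legal and has its outcome in $Y$. The real round is a restriction of it, so it is legal too, and its outcome lies below the imagined one.

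For the second claim, note that a configuration of finite rank $n>0$ has an outcome of rank exactly $n-1$, since otherwise its rank would be smaller. So there is a sequence $c=c_0,\dots,c_n$ in which $c_i$ has rank $n-i$ and $|c|+i$ columns. By the first claim, this sequence is bad.
\end{proof}

Let $c^\bullet$ be $c$ with all its columns marked, and define
\[
\Phi(Z)=\{c: c\text{ has no marks and }\f{rk}_Z(c^\bullet)<\infty\}.
\]
The operator $\Phi$ is monotone, and by Lemma~\ref{lem:rank} the set $\Phi(Z)$ is downward closed. The same lemma shows that membership in $\Phi(Z)$ is decidable, given a finite set whose upward closure is the complement of $Z$: it suffices to explore $L(|c|)$ rounds. Here and below, complements of such sets are taken among the configurations without marks.

Let $Z_0$ be the set of all configurations without marks, and let $Z_{k+1}=\Phi(Z_k)$. This is a decreasing chain of downward closed sets in a well-quasi-ordering. So it stabilizes at some $W=Z_K$, with $\Phi(W)=W$, and the complement of $W$ has finitely many minimal elements.

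\begin{lemma}\label{lem:dup}
If round $0$ is legal, has $\varphi\in\tau(0,0)$, and has its outcome in $W$, then Duplicator can win. Her replies in round $y$ can be computed in time elementary in $y+L(y)$.
\end{lemma}

\begin{proof}
From a nonempty $c\in W$, she marks all columns. The rank $\f{rk}_W(c^\bullet)$ is finite and positive. She lowers it in each round until it is $0$. At that point no marks are left and the configuration is again in $W$, so she starts over. All rows are legal, and every column is marked and unmarked infinitely often. Hence all columns are sound.

The program contains the minimal elements of the complement of $W$ as constants. Using them, it recovers from the history the configuration $c$ at the start of round $y$, with its marks. It explores the game to increasing depths until it finds $n=\f{rk}_W(c)$. It then follows the first strategy, in a fixed enumeration, that witnesses $c\in\f{Pre}(Y_{n-1})$. Since $|c|=y$ and $n<L(y)$, the time bound follows.
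\end{proof}

\begin{lemma}\label{lem:spo}
If round $0$ has its outcome outside $W$, then Spoiler can win with a pointer strategy.
\end{lemma}

\begin{proof}
For $k<K$, let $V_k=\{c:\f{rk}_{Z_k}(c)=\infty\}$. This set is upward closed, so it has finitely many minimal elements. From $c\in V_k$, Spoiler can force the round to be illegal or to have its outcome in $V_k$. Otherwise, since a round is a finite game, Duplicator could force a legal round ending in one of finitely many configurations of finite rank, and $c$ would have finite rank.

Spoiler's state is an index $k$ together with a minimal element $d$ of $V_k$. His registers point to actual columns that form a copy of $d$, the marks being his own bookkeeping. The outcome $c$ of round $0$ lies outside some $Z_{k+1}$. So $c^\bullet\in V_k$, and he starts with a minimal $d\le c^\bullet$.

Whenever $d$ has no marks, we have $d\notin Z_k$. Hence $k>0$ and $d^\bullet\in V_{k-1}$. In that case he decreases $k$ and replaces $d$ by a minimal element of $V_{k-1}$ below $d^\bullet$.

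When $d$ has a mark, he plays the next round first on the columns of $d$ and the new column, so as to stay in $V_k$. He then plays the other columns without letters. If the first part is illegal, so is the whole row, and he has won. Otherwise, he replaces $d$ by a minimal element of $V_k$ below the outcome of the first part.

If all rows are legal, the index $k$ is eventually constant. From then on, the set of marked columns in his registers is nonempty and never grows. So some column stays marked forever. It enters accepting states only finitely often, and it is not sound.
\end{proof}

\begin{lemma}\label{lem:ce}
The complement of $W$ is computably enumerable, uniformly in the instance.
\end{lemma}

\begin{proof}
Given a list $c_1,\dots,c_n$ of configurations without marks, let $X_j$ be the set of configurations without marks that lie above none of $c_1,\dots,c_{j-1}$. Call the list a \emph{refutation} if $c_j\notin\Phi(X_j)$ for all $j$. This property is decidable.

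No member of a refutation is in $W$. Indeed, if $c_1,\dots,c_{j-1}\notin W$, then $W\subseteq X_j$, and so $W=\Phi(W)\subseteq\Phi(X_j)$.

Conversely, let $c\notin W$. List the minimal elements of the complements of $Z_1,\dots,Z_K$, in this order, and then $c$. If $c_j$ is listed for $Z_{k+1}$, then $X_j\subseteq Z_k$, and so $\Phi(X_j)\subseteq Z_{k+1}$. The same argument with $k=K$ applies to the last entry $c$. Thus the list is a refutation.
\end{proof}

By Lemmas~\ref{lem:dup} and~\ref{lem:spo}, the instance is positive exactly when each of Spoiler's first moves has a legal reply with $\varphi\in\tau(0,0)$ and outcome in $W$. There are finitely many moves and replies, so this is a $\Pi^0_1$ condition by Lemma~\ref{lem:ce}. Together with Proposition~\ref{prop:length} and Theorem~\ref{thm:pi}, this gives our last result.

\begin{theorem}\label{thm:upper}
The $\N$-synthesis problem is $\Pi^0_1$-complete for $\ABB$ and for $\ABBs$. Every positive $\ABB$ instance has a controller running in primitive recursive time, and every positive $\ABBs$ instance has one running in multiply recursive time. In every negative instance of either logic, Spoiler has a winning pointer strategy.
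\end{theorem}

\section{Conclusion}

In this paper, we determined how much of the B\"uchi--Landweber theorem holds for interval-based synthesis over $\N$ with announced requests. For $\ABB$ and $\ABBs$, one of the players always has a computable winning strategy, but the two players need very different resources. Spoiler needs a finite control and finitely many pointers. Duplicator can keep a winning position by avoiding finitely many patterns, yet making progress may take her more than any prescribed primitive recursive, respectively multiply recursive, time per move. Theorem~\ref{thm:abar} and Proposition~\ref{prop:silent} show that computability depends both on the absence of $\dAb$ and on the announcements.

We leave two questions open. Our lower bound for $\ABBs$ relies on Spoiler to select the frames, and we do not know whether it holds for $\Ss=\emptyset$, that is, for computing models of satisfiable formulas. It would also be useful to find syntactic restrictions on $\ABB$ that allow inputs on arbitrary intervals and guarantee polynomial-time controllers.

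\begin{thebibliography}{99}\small
\bibitem{ABO} P.~A. Abdulla, A.~Bouajjani, J.~d'Orso. Monotonic and downward closed games. \emph{J. Logic Comput.} 18(1), 2008.
\bibitem{BBS} C.~Baier, N.~Bertrand, Ph.~Schnoebelen. On computing fixpoints in well-structured regular model checking, with applications to lossy channel systems. \emph{LPAR}, 2006. arXiv:cs/0606091.
\bibitem{BL} J.~R. B\"uchi, L.~H. Landweber. Solving sequential conditions by finite-state strategies. \emph{Trans. Amer. Math. Soc.} 138, 1969.
\bibitem{Church} A.~Church. Application of recursive arithmetic to the problem of circuit synthesis. \emph{Summer Institute for Symbolic Logic}, Cornell University, 1957.
\bibitem{DL} S.~Demri, R.~Lazi\'c. LTL with the freeze quantifier and register automata. \emph{ACM Trans. Comput. Logic} 10(3), 2009. arXiv:cs/0610027.
\bibitem{DM} N.~Dershowitz, Z.~Manna. Proving termination with multiset orderings. \emph{Comm. ACM} 22(8), 1979.
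\bibitem{FFSS} D.~Figueira, S.~Figueira, S.~Schmitz, Ph.~Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. \emph{LICS}, 2011.
\bibitem{HS} J.~Y. Halpern, Y.~Shoham. A propositional modal logic of time intervals. \emph{J. ACM} 38(4), 1991.
\bibitem{KP} L.~Kirby, J.~Paris. Accessible independence results for Peano arithmetic. \emph{Bull. London Math. Soc.} 14, 1982.
\bibitem{Mayr} R.~Mayr. Undecidable problems in unreliable computations. \emph{Theoret. Comput. Sci.} 297, 2003.
\bibitem{McAloon} K.~McAloon. Petri nets and large finite sets. \emph{Theoret. Comput. Sci.} 32, 1984.
\bibitem{MH} S.~Miyano, T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoret. Comput. Sci.} 32, 1984.
\bibitem{MPSS} A.~Montanari, G.~Puppis, P.~Sala, G.~Sciavicco. Decidability of the interval temporal logic $AB\bar B$ over the natural numbers. \emph{STACS}, 2010. arXiv:0912.3429.
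\bibitem{MS14} A.~Montanari, P.~Sala. Interval-based synthesis. \emph{GandALF}, EPTCS 161, 2014. arXiv:1408.5960.
\bibitem{MS22} A.~Montanari, P.~Sala. Reactive synthesis from interval temporal logic specifications. \emph{Theoret. Comput. Sci.} 899, 2022.
\bibitem{OW} J.~Ouaknine, J.~Worrell. On metric temporal logic and faulty Turing machines. \emph{FoSSaCS}, 2006.
\bibitem{Rogers} H.~Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{RV} F.~Rosa-Velardo. Ordinal recursive complexity of unordered data nets. \emph{Inform. and Comput.} 254, 2017.
\bibitem{Schmitz} S.~Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM Trans. Comput. Theory} 8(1), 2016. arXiv:1312.5686.
\bibitem{Schnoebelen} Ph.~Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. \emph{MFCS}, 2010.
\end{thebibliography}

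\end{document}
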